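# A Short Convergence Proof for a Class of Fourth-Order Optimal Iterative Schemes for Solving Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Cordero, Reyes, Torregrosa and Vassileva for a class of two-step methods with a weight function, applied near a simple zero of a $C^5$ function. The proof rests on an exact identity for the error of one member of the class. It yields both the necessity and the sufficiency of the damping parameter $\beta=2/3$ for the method to have order four, together with the error equation. Products, quotients and compositions of expansions are needed only to leading order. The remainder of the error equation is $O(e_k^5)$ under the expansion of the weight function used in the original proof. It is $o(e_k^4)$ if the weight function is only three times differentiable at $1$.

**Keywords:** iterative methods; convergence order; weight function; Jarratt's method; error equation

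## 1. Introduction and Preliminary Concepts

Most nonlinear equations $f(x)=0$ arising in applications must be solved by iteration. Near a solution, the speed of an iterative method is described by its error equation, and deriving this equation is often the most laborious part of the analysis.

Many fourth-order methods require only one value of $f$ and two values of $f'$ per step, which makes them optimal in the sense of Kung and Traub [10]. The classical example is due to Jarratt [9], and families built with weight functions were given by Chun et al. in [3] and by Jaiswal in [8], among others. Cordero, Reyes, Torregrosa and Vassileva consider in [6] a class whose weight depends on the quotient of the two derivatives. Their main result, [6, Theorem 5], determines when this class has order four and gives its error equation. Their parametric families and their stability study are built on it.

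The usual proof expands each intermediate quantity in powers of the error and lets the lower-order terms cancel at the end (see [6,8] and, recently, [5]). Another classical technique is comparison with Schröder's series, described by Traub in [11] and revisited by Cima et al. in [4]. In a different direction, Bate et al. [2] and George et al. [7] obtain the order of particular Jarratt-type schemes in Banach spaces from hypotheses on the first three derivatives.

Our argument uses two known ideas. The first is to represent remainders by integral means of $f''$, as is customary in the Banach space theory of Jarratt's method (see, for example, Argyros et al. [1]). The second is to obtain the error constant of one method from that of another by subtracting their iteration functions [11]. What we add is the exact identity (6) below, which we have not found in the literature, and its use to prove all parts of the theorem at once.

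Let $\bar x$ be a simple zero of $f\in C^5(I)$, where $I$ is an open interval. This is the meaning we give to "sufficiently differentiable" in [6]. We write

$$
e_k=x_k-\bar x,\qquad c_j=\frac{f^{(j)}(\bar x)}{j!\,f'(\bar x)}.
$$

A scheme has *order at least four on $f$* if $e_{k+1}=O(e_k^4)$ as $x_k\to\bar x$. As usual, the method has *order four* if this holds for all such $f$ and $\bar x$, and the exponent cannot be raised for some of them.

Apart from elementary calculus, we need only Taylor's theorem in the following form.

**Theorem 1.** *(Taylor–Peano.) If $g$ is $n$ times differentiable at $t_0$, then*

$$
g(t)=\sum_{j=0}^{n}\frac{g^{(j)}(t_0)}{j!}(t-t_0)^j+o(|t-t_0|^n),\qquad t\to t_0.
$$

Section 2 contains the convergence theorem and its complete proof. In Section 3 we examine the role of the hypotheses, and in Section 4 we compare the argument with the known ones. Section 5 collects the conclusions.

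## 2. Convergence of the Class of Iterative Methods

The class studied in [6] is

$$
\begin{aligned}
y_k&=x_k-\beta\frac{f(x_k)}{f'(x_k)},\\
x_{k+1}&=x_k-H(\mu_k)\frac{f(x_k)}{f'(x_k)},\qquad \mu_k=\frac{f'(x_k)}{f'(y_k)},\qquad k=0,1,\dots,
\end{aligned}
\tag{1}
$$

where $\beta\in\mathbb R$ and $H$ is a real function defined near $1$. The proof in [6] uses the expansion

$$
H(\mu)=\sum_{j=0}^{3}\frac{H^{(j)}(1)}{j!}(\mu-1)^j+O\big((\mu-1)^4\big),
\tag{2}
$$

which holds, for instance, if $H^{(4)}(1)$ exists. The next result is [6, Theorem 5], with the one assertion that depends on (2) made explicit. We show in Section 3 that this assertion can fail without (2).

**Theorem 2.** *Let $\bar x$ be a simple zero of $f\in C^5(I)$, and let $H$ be three times differentiable at $1$, with $H(1)=1$ and $H'(1)=H''(1)=\frac34$. Then, for $x_0$ close enough to $\bar x$, the sequence (1) is well defined and converges to $\bar x$. The method has order four if and only if $\beta=\frac23$, and in that case*

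$$
e_{k+1}=\frac1{81}\Big(\big(117-32H'''(1)\big)c_2^3-81c_2c_3+9c_4\Big)e_k^4+r_k,
\tag{3}
$$

*where $r_k=o(e_k^4)$. If (2) holds, then $r_k=O(e_k^5)$.*

**Proof.** Translating the variable and multiplying $f$ by a nonzero constant change neither the errors nor the $c_j$. So we assume $\bar x=0$ and $f'(0)=1$, and write

$$
e=x_k,\qquad u=\frac{f(e)}{f'(e)},\qquad y=e-\beta u,\qquad \mu=\frac{f'(e)}{f'(y)},\qquad \lambda=\frac{3\beta}{2}.
$$

As $e\to0$, we have $u=O(e)$, $y=O(e)$ and $\mu=1+O(e)$. Hence every expression below is defined for small $e$.

*Step 1: an exact identity.* Let

$$
a=\frac1{f'(e)}\int_0^1 s\,f''(se)\,ds,\qquad b=\frac1{2f'(e)}\int_0^1 f''\big(y+s(e-y)\big)\,ds.
$$

Since $ef'(e)-f(e)=\int_0^e tf''(t)\,dt$ and $f'(e)-f'(y)=\int_y^e f''(t)\,dt$, we have

$$
e-u=ae^2,\qquad \frac1\mu=1-2\beta bu.
\tag{4}
$$

By the second relation, the weight function of Jarratt's method takes the value

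$$
J(\mu):=\frac{3+\mu}{2(3-\mu)}=\frac{1-\lambda bu}{1-2\lambda bu}.
\tag{5}
$$

By the first, $u(2e-u)=e^2-(e-u)^2=e^2-a^2e^4$. Therefore

$$
e-J(\mu)u=\frac{(e-u)-\lambda b\,u(2e-u)}{1-2\lambda bu}=\frac{(a-\lambda b)e^2+\lambda a^2b\,e^4}{1-2\lambda bu}.
\tag{6}
$$

Inserting $f''(t)=2c_2+6c_3t+12c_4t^2+O(t^3)$ in the definitions of $a$ and $b$ gives

$$
\begin{aligned}
f'(e)\,a&=c_2+2c_3e+3c_4e^2+O(e^3),\\
f'(e)\,b&=c_2+\tfrac32c_3(e+y)+2c_4(e^2+ey+y^2)+O(e^3).
\end{aligned}
\tag{7}
$$

In particular, $a$ and $b$ are both $c_2+O(e)$. By (4), $u=e+O(e^2)$ and $\mu-1=2\beta c_2e+O(e^2)$.

*Step 2: from $J$ to $H$.* As $J(\mu)=\frac{3}{3-\mu}-\frac12$, the values of $J,J',J'',J'''$ at $1$ are $1,\frac34,\frac34,\frac98$. The first three agree with those of $H$, so Theorem 1 gives

$$
H(\mu)-J(\mu)=\kappa(\mu-1)^3+o(|\mu-1|^3),\qquad \kappa=\tfrac16\Big(H'''(1)-\tfrac98\Big).
$$

Under (2), the remainder is $O((\mu-1)^4)$. Since $e_{k+1}=e-H(\mu)u$, we obtain

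$$
e_{k+1}=\frac{(a-\lambda b)e^2+\lambda a^2b\,e^4}{1-2\lambda bu}-\kappa(2\beta c_2)^3e^4+r,
\tag{8}
$$

where $r=o(e^4)$, and $r=O(e^5)$ under (2).

*Step 3: the order.* By (8), $e_{k+1}=(1-\lambda)c_2e^2+O(e^3)$. Thus $|e_{k+1}|\le\frac12|e_k|$ near $0$, and the iteration is well defined and convergent. If $\beta\ne\frac23$, then $\lambda\neq1$, and the convergence is only quadratic for every $f$ with $c_2\neq0$.

If $\beta=\frac23$, then $\lambda=1$, and (4) gives $y=\frac13e+\frac23ae^2$. Subtracting the two lines of (7),

$$
\begin{aligned}
f'(e)(a-b)&=\tfrac12c_3(e-3y)+c_4(e^2-2ey-2y^2)+O(e^3)\\
&=\big(-c_2c_3+\tfrac19c_4\big)e^2+O(e^3).
\end{aligned}
$$

Both $f'(e)$ and $1-2bu$ are $1+O(e)$, so (8) becomes

$$
e_{k+1}=\Big(-c_2c_3+\tfrac19c_4+\big(1-\tfrac{64}{27}\kappa\big)c_2^3\Big)e^4+r+O(e^5).
$$

This is (3), because $1-\frac{64}{27}\kappa=\frac1{81}\big(117-32H'''(1)\big)$. For $f(x)=x+x^4$ the error constant is $\frac19$ for every $H$, so the order is exactly four. □

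### 2.1. Parametric Family

As a check, consider the subfamily whose dynamics are studied in [6]. Its weight function is

$$
K(\mu)=a_0\mu^{-2}+a_1\mu^{-1}+a_2+\gamma\mu,
$$

where $a_0,a_1,a_2$ are determined by $K(1)=1$ and $K'(1)=K''(1)=\frac34$.

The function $\mu^2K(\mu)$ is a polynomial with third derivative $6\gamma$. Leibniz's rule gives $K'''(1)+6K''(1)+6K'(1)=6\gamma$, that is, $K'''(1)=6\gamma-9$. For $\beta=\frac23$, equation (3) then reads

$$
e_{k+1}=\left(\frac{135-64\gamma}{27}\,c_2^3-c_2c_3+\frac{c_4}{9}\right)e_k^4+O(e_k^5).
$$

This agrees with the leading term $\frac{135-64\gamma}{27}z^4$ of the rational operator found for quadratic polynomials in [6, Section 3.1].

## 3. Analysis of the Hypotheses

The results of this section are not needed for Theorem 2. They explain the form in which it is stated.

The equivalence in Theorem 2 concerns the order of the method. On an individual equation, other values of $\beta$ may also give order four, and formula (8) identifies all such cases.

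**Theorem 3.** *Under the hypotheses of Theorem 2, let $\beta\ne\frac23$. Then scheme (1) has order at least four on $f$ if and only if $c_2=0$ and $(3\beta-4)c_3=0$.*

**Proof.** Step 3 above shows that $c_2=0$ is necessary, so assume it. Since $y=(1-\beta)e+O(e^2)$, equations (7) give

$$
a-\lambda b=\Big(2-\tfrac32\lambda(2-\beta)\Big)c_3e+O(e^2)=(\lambda-1)(\lambda-2)c_3e+O(e^2).
$$

By (8), $e_{k+1}=(\lambda-1)(\lambda-2)c_3e^3+O(e^4)$. As $\lambda\ne1$, the cubic term vanishes exactly when $(3\beta-4)c_3=0$. □

Next, the remainder $O(e_k^5)$ does not follow from the finiteness of $H'''(1)$ alone, which is the condition listed in the statement of [6, Theorem 5]. Take

$$
f(x)=x+x^2,\qquad \bar x=0,\qquad \beta=\tfrac23,\qquad H(\mu)=J(\mu)+|\mu-1|^{7/2}.
$$

This weight is of class $C^3$ near $1$, where its value and first three derivatives equal those of $J$. By Theorem 2 applied to $J$, we have $e-J(\mu)u=e^4+O(e^5)$. Since $\mu-1=\frac43e+O(e^2)$, it follows that

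$$
e_{k+1}=e_k^4-\big(\tfrac43\big)^{7/2}e_k|e_k|^{7/2}+O(e_k^5),
$$

and the middle term is not $O(e_k^5)$. So expansion (2) must be regarded as an implicit hypothesis of the original error equation.

Finally, the order alone requires less smoothness of $f$. If $f'''$ is merely Lipschitz continuous near $\bar x$, then (7) holds with the terms in $c_4$ and the remainders replaced by $O(e^2)$. For $\beta=\frac23$ we still get $a-b=O(e^2)$, and (8) gives $e_{k+1}=O(e_k^4)$.

## 4. Comparison with Known Proofs

The proof in [6] expands $f(x_k)/f'(x_k)$, $f'(y_k)$, $\mu_k$, $H(\mu_k)$ and $H(\mu_k)f(x_k)/f'(x_k)$ in turn. Each expansion is carried to degree three or four, and most of the coefficients are polynomials in $\beta$ and the $c_j$. The proofs in [5,8] follow the same pattern with $\beta=\frac23$ fixed in advance.

The classical alternative [4,11] is to expand at $x_k$. With $A_j=f^{(j)}(x_k)/(j!f'(x_k))$, one first establishes Schröder's series

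$$
e=u+A_2u^2+(2A_2^2-A_3)u^3+(5A_2^3-5A_2A_3+A_4)u^4+O(u^5).
$$

One must then expand $H(\mu)$ to degree three in $u$, starting from

$$
1/\mu=1-2\beta A_2u+3\beta^2A_3u^2-4\beta^3A_4u^3+O(u^4).
$$

Table 1 summarizes the work required by each approach.

**Table 1.** Operations on power series that are carried beyond the leading term.

| Approach | Quotients | Compositions | Products | Reversions |
|---|---|---|---|---|
| Expansion at $\bar x$, as in [6] | 2 | 2 | 1 | 0 |
| Comparison with Schröder's series | 1 | 1 | 0 | 1 |
| Section 2 | 0 | 0 | 0 | 0 |

In Section 2, these operations are replaced by the one-line identity (6), two integrals of a quadratic polynomial, and the first three derivatives of $J$. No convergence property of Jarratt's method is assumed.

The proof also explains where the constants come from. Up to a common factor, $a$ and $b$ are averages of $f''$ with centres of mass $\frac23e$ and $\frac12(e+y)$. The choice $\beta=\frac23$ gives them equal weight in (6), and it also makes their centres agree up to $O(e^2)$. The remaining displacement of the centres produces the term $-c_2c_3$, and the difference of the variances produces $\frac19c_4$. The term in $c_2^3$ comes from $a^2b$ and from $H-J$.

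## 5. Conclusions

The convergence theorem of [6] for simple zeros of $C^5$ functions has been derived from one exact identity. The same formula gives local convergence, the necessity and sufficiency of $\beta=\frac23$ for the method to have order four, and the error constant. The remainder is $O(e_k^5)$ under the expansion of the weight used in [6], and $o(e_k^4)$ without it. The identity also determines the exceptional equations on which other values of $\beta$ give order at least four.
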